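\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Lipschitz Constraints (Probably) Don't Rescue\\ Distribution Learning for GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Li and Meka showed, under a cryptographic assumption, that a ReLU generator can fool every polynomial-size discriminator and still be far from its target in Wasserstein distance. Their generator rounds its Gaussian seed to bits, which makes it very steep. We determine how small the Lipschitz constant of such a generator can be.

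Let the target be the standard Gaussian on $\R^d$, so that the identity is a perfect generator. Assuming nearly exponentially secure pseudorandom generators, we construct for every $\alpha\in(0,1)$ a polynomial-size ReLU generator with Lipschitz constant at most $1+d^{-\alpha}$ that fools all polynomial-size discriminators, yet has Wasserstein error $d^{(1-\alpha)/2-o(1)}$. The exponent is optimal, by the known stability of the Gaussian Poincar\'e inequality. Thus minimax optimality implies learning at Lipschitz constant $1+o(1/d)$, but not at $1+d^{-0.999}$. Arbitrary one-way functions already give counterexamples for every $\alpha<1/3$.
\end{abstract}

\section{Introduction}

Can regularizing the generator make the objective of a generative adversarial network (GAN) a reliable certificate of learning? Without regularization it is probably not one. Chen, Li, Li and Meka \cite{CLLM22} used local pseudorandom generators (PRGs) to build ReLU generators that no polynomial-size ReLU discriminator can tell from the target, although they are $\Omega(1)$-far from it in the Wasserstein distance
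\[
W_1(p,q)=\sup_{\Lip(f)\le1}\ \E_p[f]-\E_q[f].
\]

These generators begin by rounding each Gaussian input to a bit. For advantage about $\eps_0$, the resulting Lipschitz bound is $\poly(d)/\eps_0$, which is superpolynomial when the advantage is negligible. In practice, generators are often trained with explicit control on their Jacobians \cite{Ode18,ZGMO19}. One might hope that this excludes such examples, since a map with small Lipschitz constant cannot round a Gaussian reliably.

\paragraph{How tight can the constraint be?} The constraint must leave room for a correct generator. The cleanest test case is the standard Gaussian target $\gamma_d$. The identity generates it with Lipschitz constant $1$, and no smaller constant produces enough variance. So we ask:
\begin{center}
\emph{If a $(1+\eps)$-Lipschitz generator fools all polynomial-size discriminators,\\ how far from $\gamma_d$ can its output be?}
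\end{center}
The Lipschitz constant here is that of the whole map between Euclidean spaces. Our main result is that the answer is $\sqrt{\eps d}$, up to a factor $d^{o(1)}$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:i-main}
Suppose there are PRGs with security $2^{n^{0.9}}$ on seeds of length $n$. For every $\alpha\in(0,1)$ there is a polynomial-size ReLU network $G:\R^m\to\R^d$, with $m=(1+o(1))d$ and $\Lip(G)\le1+d^{-\alpha}$, against which every polynomial-size discriminator has negligible advantage, and
\[
W_1(G(\gamma_m),\gamma_d)\ge d^{(1-\alpha)/2-o(1)}.
\]
\end{theorem}

Neither the exponent nor the seed length can be improved. The first part of the next statement is essentially due to Courtade, Fathi and Pananjady \cite{CFP19}.

\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]\label{thm:i-upper}
Let $0\le\eps\le1$. If a $(1+\eps)$-Lipschitz map $G:\R^m\to\R^d$ fools all polynomial-size discriminators, then $W_1(G(\gamma_m),\gamma_d)\le O(\sqrt{\eps d})+o(1)$. If $m<d$, then $1+\eps\ge\sqrt2-o(1)$.
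\end{theorem}

We make three comments. First, the theorems locate the point at which the phenomenon of \cite{CLLM22} begins. Minimax optimality forces the Wasserstein error to vanish at Lipschitz constant $1+o(1/d)$. It permits a diverging error at $1+d^{-\alpha}$ for every $\alpha<1$.

Second, Theorem~\ref{thm:i-upper} uses only the mean and the covariance. So for these generators, all polynomial-size discriminators together certify no better a Wasserstein bound than the first two moments do, up to $d^{o(1)}$.

Third, the improvement has costs. The generator in Theorem~\ref{thm:i-main} has polylogarithmic depth, whereas that of \cite{CLLM22} has constant depth. Our PRG need not be local, but it must be much more secure than theirs.

\paragraph{Polynomial security.} A simpler construction needs only polynomial security. It loses the optimal dependence on $\eps$, but for constant $\eps$ it can reach the largest possible order of distance.

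\begin{theorem}[Informal, see Corollary~\ref{cor:weak}]\label{thm:i-weak}
If one-way functions exist, then for all $\alpha\in(0,1/3)$ and $\zeta>0$ some $(1+d^{-\alpha})$-Lipschitz ReLU generator fools all polynomial-size discriminators at distance at least $d^{(1-3\alpha)/2-\zeta}$. If there are length-doubling PRGs with constant input and output locality, then for every fixed $\eps>0$ some $(1+\eps)$-Lipschitz one does so at distance $\Omega_\eps(\sqrt d)$.
\end{theorem}

The authors of \cite{CLLM22} avoid general PRGs because simulating a circuit gate by gate gives a Lipschitz constant exponential in its depth. Theorem~\ref{thm:i-weak} shows that this loss is not inherent.

\paragraph{Techniques.} To move distance about $\sqrt{\eps d}$, we squeeze about $\eps d$ pseudorandomly chosen coordinates towards zero. Other coordinates are stretched very slightly, so that a truly random choice would leave the output exactly Gaussian.

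A continuous generator cannot jump from one choice to another. It must undo the squeezing first, and the Lipschitz bound makes it do so slowly. Two facts make this affordable. A squeezed coordinate uses less than its share of the Lipschitz budget, and the slack pays for varying the amount of squeezing. Also, the PRG seed is so short that a Gaussian vector encoding it lies far from every decision boundary with probability $d^{-o(1)}$. On that event the squeezing is complete, and it can be detected by enumerating the seeds.

\subsection{Related Work}

\paragraph{GANs and Distribution Learning.} Arora et al.\ \cite{AGLMZ17} showed that distributions of small support fool discriminators of a fixed size. Bai, Ma and Risteski \cite{BMR19} obtained positive results for classes such as invertible generators. The closest work to ours is \cite{CLLM22}. Chen, Li and Li \cite{CLL22} later gave one-hidden-layer generators with polynomially bounded weights that statistical query algorithms cannot tell from $\gamma_d$. That construction, like the Gaussian pancakes of \cite{DKS17,BRST21}, relies on a direction unknown to the test. Here, as in \cite{CLLM22}, the discriminator may depend on the generator. We know of no published counterexample in this setting with a Gaussian seed and a dimension-free Lipschitz constant.

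\paragraph{Gaussian Stability.} Courtade, Fathi and Pananjady \cite[Theorem 4.5]{CFP19} proved that a centered isotropic density with Poincar\'e constant $C_P$ is within $W_2$-distance $\sqrt{(C_P-1)d}$ of $\gamma_d$. An $L$-Lipschitz image of a standard Gaussian has $C_P\le L^2$. Theorem~\ref{thm:i-main} says that a bound of this form gains at most $d^{o(1)}$ from the further hypothesis of computational indistinguishability.

\paragraph{Borrowed Tools.} Reading bits from the signs of Gaussians, and switching off near the boundary using their magnitudes, is an idea from \cite{DV21,CGKM22}. Using several shifted copies to cope with errors in bit extraction comes from \cite{DGP09}; see also \cite{FGHS23}.

\paragraph{Roadmap.} Section~\ref{sec:prelim} gives the definitions, the assumptions and three general lemmas. Section~\ref{sec:main} proves Theorems~\ref{thm:i-weak} and~\ref{thm:i-main}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:i-upper}. Section~\ref{sec:conc} lists open questions. Two proofs are postponed to Appendix~\ref{app}.

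\section{Technical Preliminaries}\label{sec:prelim}

\paragraph{Notation.} All objects belong to sequences indexed by $d$, which is taken sufficiently large. Negligible means $d^{-\omega(1)}$. We write $\varphi$ and $\Phi$ for the density and distribution function of $\gamma_1$, $\nabla G$ for the Jacobian of $G$, $\norm{\cdot}$ for the Euclidean or operator norm, and $x_+=\max(x,0)$. Throughout,
\[
\ell=\log_2d,\qquad Z=\lceil\ell^{0.51}\rceil,\qquad Q=[-Z,Z]^m,\qquad Q^+=[-Z-1,Z+1]^m.
\]
For $m\le\poly(d)$, a sample from $\gamma_m$ falls outside $Q$ with negligible probability.

\subsection{Generators and Discriminators}

We use the discriminator class of \cite{CLLM22}. A network has bit complexity $\tau$ if its parameters are multiples of $2^{-\tau}$ of magnitude at most $2^\tau$.

\begin{definition}
The class $\calF^*$ consists of all sequences of ReLU networks $f:\R^d\to\R$ with size, depth, bit complexity and Lipschitz constant at most $\poly(d)$. A map $G:\R^m\to\R^d$ \emph{fools $\calF^*$} if $|\E f(G(\gamma_m))-\E f(\gamma_d)|$ is negligible for every $f\in\calF^*$.
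\end{definition}

We will design differentiable generators and then convert them to ReLU networks.

\begin{definition}
A map $G:\R^m\to\R^d$ with $m\le\poly(d)$ is \emph{regular} if:
\begin{enumerate}
\item $\norm{G(x)}_\infty\le\norm{x}_\infty+1$ for all $x$;
\item on $Q^+$ it is $C^1$, and $\norm{\nabla G}$ and $\Lip(\nabla G)$ are at most $2^{O(\ell^2)}$;
\item for every constant $C$, Boolean circuits of size $\poly(d)$ evaluate it to error $2^{-C\ell^2}$ at the points of $Q^+$ whose coordinates have at most $C\ell^2$ binary digits.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:relu}
Let $G$ be regular, with $\norm{\nabla G}\le L$ on $Q$. There is a ReLU network $\widehat G$ of size $\poly(d)$ and bit complexity $O(\ell^2)$ such that $\Lip(\widehat G)\le L+d^{-\omega(1)}$ on all of $\R^m$ and $\E_{\gamma_m}\norm{\widehat G-G}$ is negligible. If the circuits for $G$ have depth $\poly(\ell)$, then so does $\widehat G$.
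\end{lemma}

The proof is in Appendix~\ref{app:relu}. Replacing $G$ by $\widehat G$ has a negligible effect on Wasserstein distances and on the advantage of each $f\in\calF^*$.

\subsection{Pseudorandom Generators}

A random string of length $\poly(d)$ is \emph{pseudorandom} if circuits of size $\poly(d)$ distinguish it from uniform only with negligible advantage. All security is against non-uniform adversaries. The main theorem uses the first assumption below. The second is used only in Corollary~\ref{cor:weak}.

\begin{assumption}\label{as:strong}
There is a polynomial-time map $\{0,1\}^n\to\{0,1\}^{2n}$ such that, for large $n$, no circuit of size $2^{n^{0.9}}$ distinguishes its output on a uniform seed from uniform with advantage more than $2^{-n^{0.9}}$.
\end{assumption}

Call a Boolean map \emph{$(k,\Delta)$-local} if output $j$ depends only on a set $I_j$ of at most $k$ inputs, and each input belongs to at most $\Delta$ of these sets.

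\begin{assumption}\label{as:local}
For some constant $k_0$ there are $(k_0,k_0)$-local PRGs $\{0,1\}^n\to\{0,1\}^{2n}$ against which polynomial-size circuits have negligible advantage.
\end{assumption}

Goldreich's generator \cite{Gol00} on a bounded-degree expander is a candidate for both. See \cite{AIK08,App17} for local PRGs with linear stretch and with exponential security.

\subsection{Keys and Gates}

Our generators split their input as $(z,w)$ with $z\in\R^d$. From $w$ they read a bit string $\kappa(w)$, the \emph{key}, and a vector $\lambda(w)$ of \emph{gates} with values in $[0,1]$. The key says how to perturb $z$, and the gates say how strongly.

\begin{lemma}\label{lem:key}
Let $G(z,w)=\Gamma(z,\lambda(w),\kappa(w))$, with input length $m\le\poly(d)$. Then $G$ fools $\calF^*$ provided that:
\begin{enumerate}
\item for Gaussian $w$, the key $\kappa(w)$ is pseudorandom and independent of $\lambda(w)$;
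\item for each fixed $\lambda$, if $z\sim\gamma_d$ and $\kappa$ is independent and uniform, then $\Gamma(z,\lambda,\kappa)\sim\gamma_d$;
\item $\norm{\Gamma(z,\lambda,\kappa)}_\infty\le\norm z_\infty+1$, and polynomial-size circuits compute $\Gamma(z,\lambda(w),\kappa)$ to negligible error from $\kappa$ and polynomially many digits of $(z,w)\in Q$.
\end{enumerate}
\end{lemma}

This is a routine reduction, given in Appendix~\ref{app:key}. It does not require the gates to equal $1$ with high probability, which is why we can do without steep rounding.

For $r>0$, let $\rho_r(x)$ equal $0$ for $x\le0$, $\sin^2(\pi x/2r)$ for $0\le x\le r$, and $1$ for $x\ge r$. Its derivative is Lipschitz. A product of any number of these ramps has a small gradient.

\begin{lemma}\label{lem:product}
Let $\lambda(w)=\prod_i\chi_i(w_i)$, where each $\chi_i(x)$ has the form $\rho_r(a\pm x)$ or $\rho_r(|x|)$. Then $\norm{\nabla\lambda}\le\pi/r$, and $\nabla\lambda=0$ wherever $\lambda=0$.
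\end{lemma}

\begin{proof}
We have $(\chi_i')^2=(\pi/r)^2\chi_i(1-\chi_i)\le(\pi/r)^2(1-\chi_i^2)$. Hence
\[
\norm{\nabla\lambda}^2\le(\pi/r)^2\sum_i(1-\chi_i^2)\prod_{j\ne i}\chi_j^2.
\]
The sum is the probability that exactly one of a family of independent events occurs, so it is at most $1$. A zero of $\lambda$ is a minimum, which gives the second claim.
\end{proof}

\section{Lipschitz Constant Near One Does Not Suffice}\label{sec:main}

The goal of this section is the following theorem. Implicit constants may depend on $\alpha$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$. Under Assumption~\ref{as:strong}, there are ReLU networks $G:\R^m\to\R^d$ with $m=(1+o(1))d$ such that:
\begin{enumerate}
\item $G$ has size $\poly(d)$, depth and bit complexity $\poly(\log d)$, and $\Lip(G)\le1+d^{-\alpha}$;
\item $G$ fools $\calF^*$;
\item $W_1(G(\gamma_m),\gamma_d)\ge d^{(1-\alpha)/2}\cdot2^{-O(\log^{0.96}d)}$.
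\end{enumerate}
\end{theorem}

\begin{remark}[Other targets]
Let $H$ be a ReLU network on $\R^d$ of polynomial output dimension, size, bit complexity and Lipschitz constant, with $\norm{H(x)-H(x')}\ge\sigma\norm{x-x'}$ for some $\sigma>0$. Then $H\circ G$ is indistinguishable from the target $H(\gamma_d)$, because $H$ can be absorbed into the discriminator. Its Lipschitz constant is at most $(1+d^{-\alpha})\Lip(H)$. Couplings pull back under $H$, so its Wasserstein error is at least $\sigma$ times that of $G$.
\end{remark}

Section~\ref{sec:warm} is a warmup that proves Theorem~\ref{thm:i-weak}. Sections~\ref{sec:squeeze} and~\ref{sec:gate} build the two parts of the main construction, and Section~\ref{sec:assemble} combines them.

\subsection{Hiding Bits in Ripples}\label{sec:warm}

Here each pseudorandom bit chooses the sign of a small ripple in the density of one coordinate.

\begin{theorem}\label{thm:warm}
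There is an absolute constant $c>0$ with the following property. Let $0<\eps\le1$, $n\le c\eps^2d$ and $k,\Delta\le d$. Let $F:\{\pm1\}^n\to\{\pm1\}^d$ be a $(k,\Delta)$-local map with polynomial-size circuits and pseudorandom output. Then some polynomial-size ReLU network $G:\R^{d+n}\to\R^d$ with $\Lip(G)\le1+\eps$ fools $\calF^*$ and satisfies
\[
W_1(G(\gamma_{d+n}),\gamma_d)\ge\frac ck\sqrt{\frac{\eps d}{\Delta}}.
\]
\end{theorem}

\begin{proof}
Let $\delta\in[c_0\eps/2,c_0\eps]$ be a power of two, where $c_0$ is a small absolute constant. Let $K=\lceil k\sqrt{\eps\Delta}\rceil$. No output of $F$ is constant, so $\Delta\ge d/n\ge1/\eps$ and $K\le2k\sqrt{\eps\Delta}$. Define $u(y)=K^{-1}\sin^3(\pi Ky)$ on $[0,1]$ and $u=0$ elsewhere. This function is $C^2$, and
\[
|u|\le1/K,\qquad|u'|\le4,\qquad|u''|\le30K,\qquad\int u'=0,\qquad\int(u')^2=\frac{9\pi^2}{16}\ge5.
\]
For $\theta\in[-1,1]$, the function $\varphi+\theta\delta u'=(1+O(\delta))\varphi$ is a probability density. Let $V(\cdot,\theta)$ be the increasing map carrying $\gamma_1$ to it, so that
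\[
\Phi(V)+\theta\delta u(V)=\Phi(z),\qquad V=V(z,\theta).
\]
It preserves $[0,1]$ and is the identity elsewhere. Since $\varphi\ge0.24$ on $[0,1]$, this equation and its derivatives give
\[
|V-z|=O(\delta/K),\qquad\partial_zV=1+O(\delta),\qquad|\partial_\theta V|=O(\delta/K).
\]
For $j\in[d]$, put
\[
\lambda_j(w)=\prod_{i\in I_j}\rho_{1/(2k)}(|w_i|),\qquad\theta_j(w)=\lambda_j(w)F_j(\sgn w),\qquad G_j(z,w)=V(z_j,\theta_j(w)).
\]
Both $\lambda_j$ and its gradient vanish wherever $F_j(\sgn w)$ can jump. So $G$ is $C^1$, with a $\poly(d)$-Lipschitz Jacobian. We can evaluate $V$ by bisection, so $G$ is regular.

\emph{Lipschitz constant.} For a unit vector $x\in\R^n$, Lemma~\ref{lem:product} gives
\[
\sum_j\langle\nabla\theta_j,x\rangle^2\le(2\pi k)^2\sum_j\norm{x_{I_j}}^2\le(2\pi k)^2\Delta.
\]
Thus $\norm{\nabla G}^2\le(1+O(\delta))^2+O(\delta^2k^2\Delta/K^2)=1+O(\delta)$. For small $c_0$ we get $\norm{\nabla G}\le1+\eps/2$.

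\emph{Fooling.} The signs of $w$ are independent of its magnitudes, and the two densities $\varphi\pm\lambda_j\delta u'$ average to $\varphi$. So Lemma~\ref{lem:key} applies with the key $F(\sgn w)$.

\emph{Distance.} Let $\psi=(u'-\E_{\gamma_1}u')/(30K)$. It is $1$-Lipschitz, bounded by $1/K$, and centered under $\gamma_1$. The function
\[
f(y)=\max_{s\in\{\pm1\}^n}\frac1{\sqrt d}\sum_jF_j(s)\psi(y_j)
\]
is also $1$-Lipschitz. By Hoeffding's lemma and the sub-Gaussian maximal inequality, $\E f(\gamma_d)\le\sqrt{2n}/K$. On the other hand,
\[
\E[F_j(\sgn w)\psi(G_j)\mid w]=\frac{\lambda_j(w)\,\delta}{30K}\int(u')^2\ge\frac{\lambda_j(w)\,\delta}{6K},
\]
and $\Pr[\lambda_j=1]\ge1/2$ by a union bound. Choosing $s=\sgn w$ in the maximum gives $\E f(G)\ge\delta\sqrt d/(12K)$. If $c$ is small enough, the distance is therefore at least $\delta\sqrt d/(24K)$. Lemma~\ref{lem:relu} finishes the proof.
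\end{proof}

\begin{corollary}\label{cor:weak}
There are polynomial-size ReLU networks $G$ that fool $\calF^*$ and have:
\begin{enumerate}
\item $\Lip(G)\le1+d^{-\alpha}$ and $W_1(G(\gamma_m),\gamma_d)\ge d^{(1-3\alpha)/2-\zeta}$, for any fixed $\alpha\in(0,1/3)$ and $\zeta>0$, if one-way functions exist;
\item $\Lip(G)\le1+\eps$ and $W_1(G(\gamma_m),\gamma_d)=\Omega_\eps(\sqrt d)$, for any fixed $\eps\in(0,1]$, under Assumption~\ref{as:local}.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part we may take $\zeta<1/3$. Let $\eps=d^{-\alpha}$, $k=\lceil d^{\zeta/2}\rceil$ and $\Delta=\lceil2k/(c\eps^2)\rceil\le d$. One-way functions yield PRGs of any polynomial stretch \cite{HILL99}. Run $\lceil d/\Delta\rceil$ independent copies of a PRG from $k$ bits to $\Delta$ bits, and keep $d$ outputs. The seed length is at most $2kd/\Delta\le c\eps^2d$. Theorem~\ref{thm:warm} gives distance $\Omega((\eps/k)^{3/2}\sqrt d)$.

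For the second part, fix $i$ with $2^i\ge2/(c\eps^2)$. Compose the PRG $i$ times, starting from $\lceil d/2^i\rceil$ bits, and keep $d$ outputs. The result is $(k_0^i,k_0^i)$-local, and Theorem~\ref{thm:warm} applies.
\end{proof}

\subsection{From Ripples to Squeezed Coordinates}\label{sec:squeeze}

A ripple moves each coordinate by $O(\eps)$, so it cannot give distance beyond $O(\eps\sqrt d)$. We now move a few coordinates by a constant amount instead. For the rest of Section~\ref{sec:main}, let $\eps=d^{-\alpha}$ and
\begin{gather*}
N=2^{\lceil\alpha\ell/2\rceil},\qquad t=\lceil\ell^{0.12}\rceil,\qquad n=t\log_2N=\Theta(\ell^{1.12}),\qquad D=\lceil\ell^{0.16}\rceil,\\
\eta=2^{-\lceil2n/D\rceil-1}=2^{-\Theta(\ell^{0.96})},\qquad r=\lceil20\sqrt{DZ}\rceil=\Theta(\ell^{0.335}).
\end{gather*}
Let $B$ be the least power of two that is at least $Z^2/(\eta^2\eps)$, and put $\delta=2/(B\eta)\le2\eps/Z^2$. The output will be divided into blocks of $D$ rows and $B$ columns. In each block, an $n$-bit seed selects at most one entry per row, to be squeezed by a factor $\eta$.

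Let $h$ be the odd function whose derivative equals $1$ on $[0,1]$, decreases linearly to $1/Z$ on $[1,2]$, and equals $1/Z$ on $[2,\infty)$. Then $1/Z\le h'\le1$ and $|h(z)|\le2+|z|/Z$. For $\lambda\in[0,1]$, define the \emph{squeezing map}
\[
T(z,\lambda)=z-(1-\eta)\lambda^2h(z).
\]
It is odd in $z$ and has $\partial_zT\in[\eta,1]$, so $|T(z,\lambda)|\le|z|$. Also $T(z,1)=\eta z$ on $[-1,1]$. Let $\mu_\lambda$ be the density of $T(\gamma_1,\lambda)$. Since $\mu_\lambda(T(z,\lambda))=\varphi(z)/\partial_zT(z,\lambda)$, we have
\begin{equation}\label{eq:dom}
\mu_\lambda\le\varphi/\eta.
\end{equation}
It follows that for $0\le p\le1/B$,
\begin{equation}\label{eq:nu}
\nu_{p,\lambda}=\frac{\varphi-p\mu_\lambda}{1-p}
\end{equation}
is a symmetric probability density lying between $(1-\delta)\varphi$ and $(1+\delta)\varphi$. The \emph{compensating map} $S_p(\cdot,\lambda)$ is the increasing map carrying $\gamma_1$ to $\nu_{p,\lambda}$. At $\lambda=0$, both $T$ and $S_p$ are the identity.

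\begin{lemma}\label{lem:comp}
For all $z$ we have $|S_p(z,\lambda)-z|\le2\delta$. For $|z|\le Z$ we have $0<\partial_zS_p\le1+\eps/4$ and $|\partial_\lambda S_p|\le8\delta$.
\end{lemma}

\begin{proof}
By symmetry take $z\ge0$, so that $S=S_p(z,\lambda)\ge0$. The density bounds show that $(1-\Phi(z))/(1-\Phi(S))\in[1-\delta,1+\delta]$. The derivative of $-\ln(1-\Phi)$ is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $|S-z|\le2\delta$. For $z\le Z$,
\[
\partial_zS=\frac{\varphi(z)}{\nu_{p,\lambda}(S)}\le\frac{e^{(S^2-z^2)/2}}{1-\delta}\le1+O(\delta Z)\le1+\eps/4.
\]
Now let $x$ solve $T(x,\lambda)=S$, so that
\begin{equation}\label{eq:implicit}
\Phi(S)-p\,\Phi(x)=(1-p)\Phi(z).
\end{equation}
Differentiating both equations in $\lambda$ and eliminating $\partial_\lambda x$ gives
\[
\bigl(\varphi(S)-p\mu_\lambda(S)\bigr)\,\partial_\lambda S=-p\mu_\lambda(S)\,(\partial_\lambda T)(x,\lambda).
\]
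By \eqref{eq:dom}, $p\mu_\lambda\le\delta\varphi/2$, so $|\partial_\lambda S|\le\delta\,|(\partial_\lambda T)(x,\lambda)|\le2\delta|h(x)|$. Finally, $(1-1/Z)|x|-2\le|S|\le Z+1$. Hence $|x|\le2Z$ and $|h(x)|\le4$.
\end{proof}

Squeezing each coordinate independently with probability $p$, and compensating the others, would preserve the Gaussian. But many coordinates could then be squeezed at once, and the Lipschitz bound must hold in the worst case. We therefore stop at the first squeezed coordinate. Let $p_a=1/(2B-a+1)\le1/B$ for $a\in[B]$. For $j\in[2B]$, define the \emph{row map} $\Psi(\cdot,\lambda,j):\R^B\to\R^B$ by
\[
\Psi(z,\lambda,j)_a=\begin{cases}S_{p_a}(z_a,\lambda)&a<j,\\T(z_a,\lambda)&a=j,\\z_a&a>j.\end{cases}
\]

\begin{lemma}\label{lem:exact}
If $z\sim\gamma_B$ and $j$ is independent and uniform on $[2B]$, then $\Psi(z,\lambda,j)\sim\gamma_B$ for every $\lambda\in[0,1]$.
\end{lemma}

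\begin{proof}
We show by downward induction on $a$ that, given $j\ge a$, the outputs $a,\dots,B$ are independent standard Gaussians. For $a=B+1$ there is nothing to prove. For $a\le B$ we have $\Pr[j=a\mid j\ge a]=p_a$. By induction, the conditional density of these outputs is
\[
p_a\,\mu_\lambda\otimes\varphi^{\otimes(B-a)}+(1-p_a)\,\nu_{p_a,\lambda}\otimes\varphi^{\otimes(B-a)},
\]
which equals $\varphi^{\otimes(B-a+1)}$ by \eqref{eq:nu}.
\end{proof}

\subsection{From Gaussian Inputs to Short Seeds}\label{sec:gate}

We next read an $n$-bit seed through a gate of slope $O(1/r)$. With one Gaussian per bit, the gate would be fully open with probability $e^{-\Theta(nr^2)}$, which is negligible. We use a large alphabet instead.

Identify $\{0,1\}^n$ with $[N]^t$. For $w\in\R^{t\times N}$, let $s(w)\in[N]^t$ list the position of the largest entry in each row, breaking ties by index. Put $R_0=\lceil\sqrt{2\ln(2N)}\rceil$ and $R=R_0+r$, and define
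\[
\lambda_s(w)=\prod_{i=1}^t\Bigl(\rho_r(w_{i,s_i}-R)\prod_{a\ne s_i}\rho_r(R-w_{i,a})\Bigr),\qquad\lambda(w)=\sum_{s\in[N]^t}\lambda_s(w).
\]

\begin{lemma}\label{lem:gate}
We have $\lambda_s(w)=0$ unless $s=s(w)$, and $\norm{\nabla\lambda}\le\pi/r$. For Gaussian $w$, the seed $s(w)$ is uniform and independent of $\lambda(w)$, and $\Pr[\lambda(w)=1]\ge2^{-O(\ell^{0.96})}$.
\end{lemma}

\begin{proof}
If $\lambda_s(w)>0$, then $w_{i,s_i}$ is the only entry of row $i$ above $R$, so $s=s(w)$. The gradient bound now follows from both parts of Lemma~\ref{lem:product}.

Permuting the entries within rows preserves $\lambda$ and the law of $w$, and acts transitively on seeds. Ties have probability zero, so $s(w)$ is uniform conditionally on $\lambda(w)$.

We have $\lambda=1$ if each row has one entry at least $R_0+2r$ and all others at most $R_0$. Since $1-\Phi(R_0)\le1/(2N)$, a given row has this property with probability at least
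\[
\tfrac12N\,\varphi(R_0+2r+1)\ge e^{-O(r\sqrt\ell+r^2)}.
\]
The rows are independent, and $t(r\sqrt\ell+r^2)=O(\ell^{0.955})$.
\end{proof}

\subsection{Assembling the Generator}\label{sec:assemble}

Since $D\log_2(2B)\le n^2$, the standard iteration of the PRG in Assumption~\ref{as:strong} gives a map
\[
F=(F_1,\dots,F_D):\{0,1\}^n\to[2B]^D
\]
computable in time $\poly(n)$. The hybrid argument loses only $\poly(n)$ in size and advantage. As $n^{0.9}=\Theta(\ell^{1.008})=\omega(\log d)$, the output of $F$ is pseudorandom against circuits of size $\poly(d)$.

For $z\in\R^{D\times B}$ with rows $z_1,\dots,z_D$, and $w\in\R^{t\times N}$, define the \emph{block map}
\[
g(z,w)=\Bigl(\Psi\bigl(z_i,\lambda(w),F_i(s(w))\bigr)\Bigr)_{i\in[D]}.
\]
Let $M=\lfloor d/(DB)\rfloor\ge\eps d\cdot2^{-O(\ell^{0.96})}$. The generator $G$ applies $g$ to $M$ disjoint sets of inputs, and copies a further $d-MDB$ inputs unchanged. Its input length is $m=d+MtN\le d(1+tN/B)=(1+o(1))d$.

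\begin{lemma}\label{lem:regular}
The map $G$ is regular, and its circuits can be taken to have depth $\poly(\ell)$.
\end{lemma}

\begin{proof}
The growth bound follows from $|T|\le|z|$ and Lemma~\ref{lem:comp}. The first derivatives of $T$ are Lipschitz on bounded sets. The same then holds for its inverse in $z$, and for $S_p$ by \eqref{eq:implicit}. On $Q^+$, each denominator arising from implicit differentiation is at least $\eta$ or at least $e^{-O(Z^2)}$. So these derivatives and their Lipschitz constants are $2^{O(\ell^2)}$. Since $\Psi(z_i,0,j)=z_i$, row $i$ of $g$ equals
\[
z_i+\sum_{s\in\{0,1\}^n}\bigl(\Psi(z_i,\lambda_s(w),F_i(s))-z_i\bigr).
\]
This is a sum of $2^n\le2^{\ell^2}$ maps with the required smoothness.

To evaluate $g$, find $s(w)$ by comparison trees, and compute $\lambda_{s(w)}(w)$ by a multiplication tree with $O(\ell^2)$ digits of precision. After that, $F(s(w))$ and each output coordinate take time $\poly(\ell)$, using bisection for $S_p$. The coordinates are computed in parallel.
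\end{proof}

The next lemma is where the slack of the squeezed coordinates is used.

\begin{lemma}\label{lem:lip}
On $Q$ we have $\norm{\nabla G}\le L:=1+\eps/2$.
\end{lemma}

\begin{proof}
The Jacobian is block diagonal, so it is enough to consider $g$. Where $\lambda(w)=0$, its Jacobian is $(I\ \ 0)$. Elsewhere $s(w)$ is locally constant. Index the $DB$ outputs by $e$, and let $a_e$ and $v_e$ be the derivatives of output $e$ in $z_e$ and in $\lambda$. Then
\[
\nabla g=\bigl(\operatorname{diag}(a)\ \ \ v\,(\nabla\lambda)^\top\bigr).
\]
At most $D$ outputs use $T$. For these, $|h(z_e)|\le3$ and
\[
L^2-a_e^2\ge1-a_e\ge(1-\eta)\lambda^2/Z,\qquad v_e^2=4(1-\eta)^2\lambda^2h(z_e)^2\le36(1-\eta)\lambda^2.
\]
For all other outputs, Lemma~\ref{lem:comp} gives $L^2-a_e^2\ge\eps/2$ and $v_e^2\le64\delta^2$. Therefore
\[
\sum_e\frac{v_e^2}{L^2-a_e^2}\le36DZ+\frac{128DB\delta^2}{\eps}=36DZ+\frac{512D}{B\eta^2\eps}\le37DZ\le\frac{r^2}{\pi^2}.
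\]
For a unit vector $y$, Cauchy--Schwarz and $\norm{\nabla\lambda}\le\pi/r$ now give
\[
\norm{(\nabla g)^\top y}^2=\sum_ea_e^2y_e^2+\norm{\nabla\lambda}^2\langle v,y\rangle^2\le\sum_ea_e^2y_e^2+\sum_e(L^2-a_e^2)y_e^2=L^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:far}
$W_1(G(\gamma_m),\gamma_d)\ge\sqrt{\eps d}\cdot2^{-O(\ell^{0.96})}$.
\end{lemma}

\begin{proof}
Call a seed $s$ \emph{full} if $F_i(s)\le B$ for all $i$. A uniform element of $[2B]^D$ has all entries at most $B$ with probability $2^{-D}=d^{-o(1)}$. By pseudorandomness, at least a $2^{-D-1}$ fraction of seeds are full. Define
\[
A=\bigcup_{s\text{ full}}\bigl\{y\in\R^{D\times B}:|y_{i,F_i(s)}|\le\eta\text{ for all }i\in[D]\bigr\},\qquad\psi(y)=(\eta-\dist(y,A))_+.
\]
The output $g(z,w)$ lies in $A$ whenever $\lambda(w)=1$, the seed is full, and the $D$ selected entries of $z$ lie in $[-1,1]$. By Lemma~\ref{lem:gate}, this has probability at least
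\[
q:=\Pr[\lambda=1]\cdot2^{-D-1}\cdot2^{-D}\ge2^{-O(\ell^{0.96})}.
\]
Conversely, $\psi(y)>0$ requires that for some full seed all $D$ selected entries of $y$ lie in $(-2\eta,2\eta)$. For Gaussian $y$ this has probability at most $2^n(2\eta)^D\le2^{-n}\le q/2$.

Write $y^{(1)},\dots,y^{(M)}$ for the blocks of $y\in\R^d$. The function $M^{-1/2}\sum_k\psi(y^{(k)})$ is $1$-Lipschitz. Its means under $G(\gamma_m)$ and $\gamma_d$ differ by at least $\eta q\sqrt M/2$, which has the stated size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:key}, taking as key the concatenation of the $M$ strings $F(s(w))$. By Lemma~\ref{lem:gate}, the $M$ seeds are uniform, mutually independent, and independent of the gates. A hybrid argument over the blocks shows that the key is pseudorandom. The second hypothesis follows from Lemma~\ref{lem:exact}, since with fixed gates and a uniform key the rows are independent. The third follows from the proof of Lemma~\ref{lem:regular}. So $G$ fools $\calF^*$.

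By Lemmas~\ref{lem:regular} and~\ref{lem:lip}, we may apply Lemma~\ref{lem:relu} with $L=1+\eps/2$. The resulting network satisfies the first two conclusions, and Lemma~\ref{lem:far} gives the third.
\end{proof}

\section{A Smaller Lipschitz Constant Would Imply Learning}\label{sec:upper}

We now show that Theorem~\ref{thm:main} is tight. No computational assumption on $G$ is needed. For exactly isotropic densities the first bound follows from \cite{CFP19}, with a better constant. We include a short proof because it also gives the bound on the seed length.

\begin{theorem}\label{thm:upper}
Let $G:\R^m\to\R^d$ be $L$-Lipschitz with $1\le L\le2$, and suppose $G$ fools $\calF^*$. Then
\[
W_1(G(\gamma_m),\gamma_d)\le\sqrt{2(L^2-1)d}+o(1).
\]
If $m<d$, then $L\ge\sqrt2-o(1)$.
\end{theorem}

\begin{proof}
Let $x\sim\gamma_m$, let $X=G(x)$, and let $\Sigma$ be its covariance. The coordinate functions belong to $\calF^*$, so $\norm{\E X}$ is negligible. Here and below the bounds are uniform over coordinates, because a discriminator may use the worst coordinates for each $d$.

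Interpolate $y\mapsto\min(y^2,d^2)$ linearly on a dyadic grid of mesh $\Theta(d^{-10})$. Applying the interpolant to $X_i$ or to $X_i+X_j$ defines a member of $\calF^*$. These variables are $O(1)$-sub-Gaussian by Gaussian concentration, so the truncation has negligible effect. Hence $\norm{\Sigma-I}=O(d^{-9})$. The vector $Y=\Sigma^{-1/2}(X-\E X)$ is centered and isotropic, satisfies $\E\norm{X-Y}=o(1)$, and is $L'$-Lipschitz in $x$ for $L'=L+O(d^{-9})$.

Write $Y=Ax+R(x)$, where $R$ contains the Hermite terms of degree at least two. For every unit vector $v$,
\[
1=\norm{A^\top v}^2+\E\langle v,R\rangle^2,\qquad L'^2\ge\E\norm{\nabla\langle v,Y\rangle}^2\ge\norm{A^\top v}^2+2\,\E\langle v,R\rangle^2.
\]
So $\E\langle v,R\rangle^2\le L'^2-1$. Let $R'$ be an independent centered Gaussian with the same covariance as $R$, namely $I-AA^\top$. Then $Ax+R'\sim\gamma_d$ and $\E\norm{R-R'}^2\le2(L'^2-1)d$. This coupling proves the first claim. If $m<d$, choose $v$ with $A^\top v=0$ to get $1\le L'^2-1$.
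\end{proof}

\section{Conclusions}\label{sec:conc}

Even for a Gaussian target, a Lipschitz constraint makes minimax optimality imply vanishing Wasserstein error only if it matches the constant of the true generator to within $d^{-1+o(1)}$, under Assumption~\ref{as:strong}. Several questions remain.

The generator of Theorem~\ref{thm:main} can be detected in quasi-polynomial time by enumerating its seeds. We do not know whether this is unavoidable at distance near $\sqrt{\eps d}$. Nor do we know whether one-way functions alone give counterexamples for $\alpha\ge1/3$.

For fixed $\eps$, our bounds determine the order $\sqrt d$ but not the dependence of its coefficient on $\eps$. Finally, we constrain the Lipschitz constant of the function that the network computes. It would be interesting to reach the same threshold at constant depth, or with a bound on the product of the layer norms.

\appendix
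\section{Deferred Proofs}\label{app}

\subsection{Implementing Regular Maps as ReLU Networks}\label{app:relu}

The network computes an affine approximation to $G$ on each cell of a fine grid. This fails near cell boundaries, so we use several shifted grids and take a penalized minimum that never selects a failing one.

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
Choose an integer $b=\Theta(\ell^2)$ such that $2^b$ bounds $m$, $d$ and $Z$, and also bounds $\norm G$, $\norm{\nabla G}$ and $\Lip(\nabla G)$ on $Q^+$. Let $\xi=2^{-C_0b}$ for a large integer constant $C_0$. Let $P\in(m,2m]$ be a power of two, and put $\sigma=\xi/(4P)$. For $c\in\{0,\dots,P-1\}$ and $x\in Q$, define the margin
\[
\beta_c(x)=\min_i\dist\bigl(x_i,\xi(\mathbb Z+c/P)\bigr).
\]
It is $1$-Lipschitz. A ReLU network computes it exactly, using $O(b)$ folds $y\mapsto|y-a|$ per coordinate and then a minimum. Each coordinate is at distance less than $2\sigma$ from at most one of the $P$ grids. Since $P>m$, every $x$ has a shift $c$ with $\beta_c(x)\ge2\sigma$.

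\emph{One grid.} Fix an output $j$ and a shift $c$. Let $v$ be the lower corner of the cell containing $x$, and let $\tau_i=(x_i-v_i)/\xi\in[0,1]$. Let $\widetilde G_j$ be a circuit approximation to $G_j$ with error at most $\xi^2$, and set
\[
A_c(x)=\widetilde G_j(v)+\sum_i\tau_i\bigl(\widetilde G_j(v+\xi e_i)-\widetilde G_j(v)\bigr).
\]
By Taylor's theorem there is an integer constant $C_1$, independent of $C_0$, such that inside each cell
\[
|A_c-G_j|\le E:=2^{C_1b}\xi^2,\qquad\norm{\nabla A_c-\nabla G_j}\le2^{C_1b}\xi.
\]
We take $C_0$ large enough that $E\le1$.

A ReLU network can compute $A_c(x)$ exactly whenever $\beta_c(x)\ge\sigma/2$. It finds the bits of $v$ by binary search, performing each comparison with a ramp of width $\sigma/2$. It simulates Boolean gates by $\min$, $\max$ and $y\mapsto1-y$. It multiplies $\tau_i$ by a binary number one bit at a time, using $\tau_i\,a=\min(\tau_i,a)$ for $a\in\{0,1\}$. Let $\widehat A_c$ be the output of this network, clipped to $[-2^{b+1},2^{b+1}]$. It still equals $A_c$ when $\beta_c\ge\sigma/2$.

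\emph{Combining the grids.} On $Q$ define
\[
\widehat G_j=\min_c\Bigl(\widehat A_c+\frac{3E}{\sigma}(2\sigma-\beta_c)_++\frac{2^{b+4}}{\sigma}(\sigma-\beta_c)_+\Bigr).
\]
A term with $\beta_c\ge2\sigma$ is at most $G_j+E$, and such a term always exists. A term with $\sigma/2\le\beta_c\le\sigma$ is at least $G_j+2E$. A term with $\beta_c<\sigma/2$ is at least $6\cdot2^b>G_j+E$. So the minimum is attained only at shifts with $\beta_c>\sigma$, where $\widehat A_c=A_c$ and the last penalty vanishes. It follows that $|\widehat G_j-G_j|\le E$ on $Q$ and that, almost everywhere on $Q$,
\[
\norm{\nabla\widehat G_j-\nabla G_j}\le2^{C_1b}\xi+3E/\sigma=(1+12P)\,2^{C_1b}\xi.
\]
For large $C_0$, collecting the $d$ outputs gives $\norm{\widehat G-G}\le2^{-b}$ on $Q$ and $\norm{\nabla\widehat G}\le L+2^{-b}$ almost everywhere on $Q$. Since $\widehat G$ is continuous and piecewise linear and $Q$ is convex, it is $(L+2^{-b})$-Lipschitz on $Q$.

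Extend $\widehat G$ to $\R^m$ by first clipping the input to $Q$, which is a $1$-Lipschitz operation. The complement of $Q$ contributes negligibly to $\E\norm{\widehat G-G}$, by the growth bound and Cauchy--Schwarz. The network has polynomial size and $O(b)$-bit parameters, and its depth is $O(b+H)$ if the circuits have depth $H$.
\end{proof}

\subsection{From Discriminators to Circuits}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $f\in\calF^*$. Subtracting a constant, we may assume $f(0)=0$. Then $|f|$ is bounded on $[-Z-2,Z+2]^d$ by some power of two $P\le\poly(d)$. Polynomial-size circuits evaluate $f$ exactly on dyadic inputs, since all its intermediate values have polynomially many bits.

Consider the following test of a string $\kappa$. Sample the required digits of a fresh Gaussian pair $(z,w)$, which can be done with negligible statistical error. If $(z,w)\notin Q$, accept with probability $1/2$. Otherwise compute an approximation $y$ to $\Gamma(z,\lambda(w),\kappa)$, and accept with probability $1/2+f(y)/(2P)$. By the third hypothesis and the Lipschitz bound on $f$, the acceptance probability is
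\[
\frac12+\frac1{2P}\,\E_{z,w}f\bigl(\Gamma(z,\lambda(w),\kappa)\bigr)
\]
up to a negligible error, uniformly in $\kappa$.

If $\kappa$ has the law of the key, then by the first hypothesis the argument of $f$ has law $G(\gamma_m)$. If $\kappa$ is uniform, then by the second it has law $\gamma_d$. The test is a randomized polynomial-size circuit, and its coins can be fixed without reducing its advantage. That advantage is therefore negligible, and it remains so after multiplication by $2P$.
\end{proof}

\end{document}
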